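# Relational k-center Clustering: A Conditionally Tight Triple-Logarithmic Ratio in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Moseley, Pruhs, Samadian and Wang approximate $k$-means within a constant factor on an acyclic join, in time polynomial in the size of the tables and in $k$. We ask whether such a guarantee can hold for the worst-served point, which is the $k$-center objective. In the maximum norm it cannot, unless 3-SAT on $\nu$ variables has a randomized $2^{O(\nu^{1-\delta})}$-time algorithm for some $\delta>0$.

In the same norm we give a deterministic polynomial-time $O(\log\log\log k)$-approximation. This ratio is optimal up to a constant factor under a second hypothesis on 3-SAT, which is also implied by the randomized Exponential Time Hypothesis. The lower bounds do not cover the Euclidean norm, for which we give an $O(\log\log k)$-approximation.

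## 1 Introduction

A relational database describes a point set implicitly. It consists of tables $T_1,\dots,T_m$, each with at most $n$ rows, over $d$ numerical features in total. The **design matrix** $J=T_1\bowtie\dots\bowtie T_m$ is the set of points of $\mathbb R^d$ whose projection to every table is a row of that table. Its size $N$ can be exponential in $m$. The database is **acyclic** if its tables can be arranged in a **join tree**, in which the tables containing any given feature are connected. Following [1], a **relational algorithm** is one that runs on acyclic databases in time polynomial in the input size and the number $k$ of centers.

Moseley, Pruhs, Samadian and Wang [1] gave a relational $O(1)$-approximation for $k$-means. They use axis-parallel boxes to assign each point to an approximately nearest center, losing a factor polynomial in $k$ and $d$. Rejection sampling then converts this loss into running time, and $k$-means++ is simulated exactly. That conversion relies on the objective being a sum, which raises the following question.

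> **The Pointwise Question:** How much of the loss is unavoidable if every point of $J$ must be close to a center?

**Relational $k$-center:** The **radius** of a set $C$ is $\max_{x\in J}\operatorname{dist}(x,C)$. Let OPT be the least radius of a set of $k$ points. An $\alpha$-approximation outputs at most $k$ centers with radius at most $\alpha\cdot\mathrm{OPT}$. Randomized algorithms must succeed with probability $2/3$.

We mainly use the maximum norm. It looks like the best case for the method of [1], since its balls are themselves boxes. Also, $k$-means++ can still be simulated exactly in this norm: draw $x$ with the sampler of [1] and keep it with probability $\operatorname{dist}_\infty(x,C)^2/\operatorname{dist}_2(x,C)^2\ge 1/d$. We show that its counterpart for $k$-center, farthest-first traversal, is conditionally hard to simulate within any constant factor.

**Overview of Results:** Logarithms are to base 2. The lower bounds assume one of two hypotheses about bounded-error randomized algorithms for 3-SAT on $\nu$ variables.

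- **Hypothesis A.** For every $\delta>0$, no algorithm runs in time $2^{O(\nu^{1-\delta})}$.
- **Hypothesis B.** For some $\varepsilon\in(0,1)$, no algorithm runs in time $2^{O(\nu/2^{(\log\nu)^{1-\varepsilon}})}$.

The randomized Exponential Time Hypothesis (ETH) implies B, and B implies A. We do not need ETH itself. Hypothesis A is a randomized form of "Almost ETH"; see for example [10].

**Theorem 1.1.** *Consider $k$-center in the maximum norm on acyclic databases.*

*A. Under Hypothesis A, for every constant $\alpha\ge1$, no randomized $\alpha$-approximation runs in time $(nmdk)^{O((\log k)^\delta)}$, where $\delta=64^{-(2\alpha+1)}$.*

*B. Under Hypothesis B, no randomized relational algorithm has ratio $\frac{\varepsilon}{13}\log\log\log k$ for all large $k$.*

*Both statements hold even if the join tree is a path and the algorithm may output as many centers as its running time allows.*

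The next theorem matches both statements.

**Theorem 1.2.** *For integers $k,\tau\ge2$, $k$-center in the maximum norm on acyclic databases has a deterministic algorithm with running time $k^{O(\tau)}\operatorname{poly}(n,m,d)$ and ratio*
$$16+6\log(1+\log_\tau\log k).$$

Taking $\tau=2$ shows that, under Hypothesis B, the best relational ratio in the maximum norm is $\Theta(\log\log\log k)$. Taking $\tau\approx(\log k)^\delta$ shows that, under Hypothesis A, the best ratio in time $(nmdk)^{O((\log k)^\delta)}$ is $\Theta(\log(1/\delta))$ for small constants $\delta$.

**Theorem 1.3.** *Euclidean $k$-center on acyclic databases has a deterministic relational $O(\log\log k)$-approximation, for $k\ge4$.*

Whether a constant is possible in the Euclidean norm remains open.

**Overview of Techniques:** The hard instance is covered by $k$ unit balls, yet contains a point whose whole neighborhood reveals a satisfying assignment. Its tables are the leaves of a tree of height $g$, and a point of $J$ is a labeling of that tree. Each labeling has a short summary, and labelings with equal summaries are at distance at most 1. The summary of a label is keyed by certificates that the labels below it fail to encode a solution. The labeling that encodes the solution mostly disagrees with every such certificate. As a result, each level of the tree adds one to the distance that must be traveled to change the labels above it.

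Each level raises the degree of the tree to a constant power, so $g$ can be of order $\log\log\nu$. Since $\log k$ is slightly less than $\nu$, this gives the triple logarithm.

**Paper Organization:** Section 2 is a warm-up on the algebra behind the summaries. Section 3 covers related work and background. Section 4 constructs the hard instance, and Section 5 analyzes it. Section 6 proves Theorem 1.2, and Appendix A proves Theorem 1.3.

## 2 Warm-up: Short Summaries That Survive a Walk

Think of a label as a polynomial $P(X_1,\dots,X_h)$ with degree less than $r$ in each variable. Given field elements $z_1,\dots,z_h$, summarize $P$ by its $h$ restrictions $P|_{X_s=z_s}$. The summary is only an $h/r$ fraction of the length of $P$.

Now take a walk $P_0,\dots,P_h$ in which consecutive labels share a summary, possibly with different field elements at each step. From step $s$, use only the fact that $P_s-P_{s-1}$ vanishes under some substitution $X_s=z_s$. Adding the differences gives
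$$(P_h-P_0)(z_1,\dots,z_h)=0. \tag{1}$$
A single step can change almost everything about a label. Nevertheless, $h$ steps can make a prescribed change only by using the coordinates of one of its zeros.

### 2.1 Few Keys Explain All Zeros

Our field elements will be random images of bit strings. The next lemma shows that every zero then uses one of a few exceptional strings.

**Lemma 2.1.** *Let $h\ge1$ and $r\ge3$. Let $\Omega=\{0,1\}^\Lambda$ with $2^\Lambda>r^{2h^2}$, and let $\mathbb F$ be a finite field with $|\mathbb F|\ge2^{4h\Lambda}$. Choose independent uniformly random maps $\phi_1,\dots,\phi_h:\Omega\to\mathbb F$. With probability at least $1-2^{-\Lambda}$, the following holds.*

*For every nonzero $\Delta\in\mathbb F[X_1,\dots,X_h]$ with individual degrees less than $r$, there are sets $\mathrm{Bad}_s\subset\Omega$ with*
$$|\mathrm{Bad}_s|\le r^{2(h-s+1)^2}\qquad(1\le s\le h)$$
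*such that $\Delta(\phi_1(\kappa_1),\dots,\phi_h(\kappa_h))=0$ implies $\kappa_s\in\mathrm{Bad}_s$ for some $s$.*

*Proof.* All polynomials here have individual degrees less than $r$. Substituting a string $\kappa$ for $X_s$ means substituting $\phi_s(\kappa)$.

Fix $i$ of the variables and put $Q=3r^i$. Take a nonzero polynomial in these variables and $Q$ tuples of strings, any two of which differ in every coordinate. The images of the tuples are independent uniform points. By the Schwartz–Zippel lemma, they are all zeros with probability at most $(ir/|\mathbb F|)^Q$. A union bound over polynomials and tuples gives
$$|\mathbb F|^{r^i}\left(\frac{2^{i\Lambda}\,ir}{|\mathbb F|}\right)^Q\le|\mathbb F|^{r^i-Q/2}\le\frac1{|\mathbb F|}.$$
Hence, except with probability $2^h/|\mathbb F|\le2^{-\Lambda}$, no nonzero polynomial in any $i\ge 1$ of the variables has $3r^i$ such zeros. Assume this from now on.

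Let $P\ne0$ be a polynomial in $i$ variables, the first of which is $X_s$. Call $\kappa$ *critical* for $P$ if some substitution of strings for the other variables leaves a nonzero polynomial in $X_s$ that vanishes at $\kappa$. Let $f(i)$ be the largest possible number of critical strings.

Take a maximal family of zeros of $P$ that pairwise differ in every coordinate. It has fewer than $3r^i$ members. The zero witnessing that $\kappa$ is critical shares a coordinate with one of them. If this is coordinate $s$, there are fewer than $3r^i$ options for $\kappa$. Otherwise, substituting the shared coordinate gives a nonzero polynomial in $i-1$ variables for which $\kappa$ is critical. Thus $f(1)\le3r$, and $f(i)\le3r^i(1+(i-1)f(i-1))$ for $i\ge2$. Since $3i\le r^i$, induction gives $f(i)\le r^{i(i+1)}\le r^{2i^2}$.

Put $P_1=\Delta$, and let $P_{s+1}$ be a nonzero coefficient of $P_s$ as a polynomial in $X_s$. Then $P_{h+1}$ is a nonzero constant. Let $\mathrm{Bad}_s$ be the set of critical strings of $P_s(X_s,\dots,X_h)$. If no $\kappa_s$ lies in $\mathrm{Bad}_s$, downward induction on $s$ shows that $P_s$ does not vanish at $(\kappa_s,\dots,\kappa_h)$. ∎

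## 3 Related Work and Background

**Related Work on $k$-center:** For explicit inputs, farthest-first traversal is a 2-approximation [5], and a smaller ratio is NP-hard in the maximum norm [6]. For joins with constant $m$ and $d$, Agarwal et al. [2] give a $(2+\epsilon)$-approximation. Esmailpour and Sintos [3] improve its running time to $\tilde O(kn)$, with algorithms that extend to every $\ell_p$ norm. Theorem 1.1 shows that, under Hypothesis A, their dependence on $m$ and $d$ cannot be made polynomial in the maximum norm.

For unbounded $m$ and $d$, the boxes of [1] distort Euclidean distances by $O(k\sqrt d)$. The aggregation tree of Chen et al. [4] loses a factor $2^{O(\log^2m)}$ in its covering radius. Known hardness results concern cluster sizes [1] and exact diversity maximization [7]. We know of no earlier super-constant lower bound for relational $k$-center.

**Related Techniques:** Indyk [8] obtained $O(\log\log d)$-approximate nearest neighbors in the maximum norm, and Andoni, Croitoru and Pătraşcu [9] proved this optimal for decision trees. Their lower bound concerns arbitrary queries in a restricted model. Ours concerns general algorithms, which can inspect the join.

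Several of our ingredients come from elsewhere. Restrictions of a multivariate polynomial that share a common value underlie the key distribution scheme of Blundo et al. [11]. The basis argument in Lemma 5.1 is the sparsification method of Jansen and Pieterse [12]. Our algorithms merge partial solutions as in [4], and the cutting step in Section 6 is modeled on depth reduction for arithmetic circuits [13].

**Building Blocks:** We use two standard facts.

*Box queries.* Given a box, we can find a point of an acyclic join inside it, or report that none exists, in polynomial time. We delete the rows that violate the box and apply Yannakakis's algorithm [14].

*Isolation.* A 3-CNF on $\nu_0$ variables can be mapped in randomized polynomial time to one on $\nu$ variables, where $\nu_0\le\nu=O(\nu_0\log^2\nu_0)$. Unsatisfiable formulas stay unsatisfiable, and satisfiable ones become uniquely satisfiable with probability $\Omega(1/\nu_0)$. This is the reduction of Valiant and Vazirani [15] with an affine Toeplitz hash function. Fast polynomial multiplication [16] evaluates the hash with $O(\nu_0\log^2\nu_0)$ binary gates, and each gate receives one variable.

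## 4 The Hard Instance

This section and the next prove the following lemma. Distances are in the maximum norm.

**Lemma 4.1.** *Suppose a 3-CNF on $\nu$ variables has exactly one satisfying assignment. Let $g\ge2$ and $E\ge\log(4\nu)$ be integers with $E^{64^g}\le\nu$. There is an integer $k$ with*
$$\nu/E\le\log k\le2g^3\nu\log(2\nu)/E$$
*and a randomized $k^{O(1)}$-time construction of a database with these properties.*

*A. The join tree is a path, $n,m,d\le k$, and $\log N\le\nu^{4^{-g}}\log k$.*

*B. $\mathrm{OPT}\le1$.*

*C. With probability at least $0.9$, every set $C$ of radius less than $g/2$ yields the satisfying assignment in time $\operatorname{poly}(k,|C|)$.*

### 4.1 Labels and Certificates

**Parameters:** Let $q$ be a prime in $(\nu,2\nu]$. Put
$$t_h=(2E)^{2\cdot16^{g-h}}\quad(1\le h\le g),\qquad\Gamma=t_1^2,\qquad\beta_0=1.$$
For $1\le h\le g-1$, put
$$r_h=t_{h+1}^2,\qquad\Lambda_h=\Gamma^7\beta_{h-1},\qquad e_h=\Gamma^8\beta_{h-1},\qquad\beta_h=r_h^h\,e_h.$$
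We have $\Gamma\le E^{16^g/2}\le\nu^{4^{-g}}$ and $g^2+8g+1\le2\cdot4^g$. Therefore
$$E\beta_{g-1}\le\Gamma^{g^2+8g+1}\le E^{64^g}\le\nu.$$
So we can choose a multiple $L$ of $\beta_{g-1}$ in $[\nu/E,2\nu/E]$. Set $k=q^{g^3L}$.

**The Equations:** Arrange the variables in an $E\times L$ matrix $y$ over $\mathbb F_q$. Write equations saying that each variable is 0 or 1, that each clause holds, and that unused entries are 0. Each equation in this system $\Phi$ has degree at most three and at most three variables. The system has a unique solution $y^*$.

The **share** of $y$ at $j\in\mathbb F_q$ is $\sum_{i=1}^E j^{i-1}y_i\in\mathbb F_q^L$, where $y_i$ is row $i$. Shares are computed column by column. Given $E$ distinct evaluation points, each row of $y$ is a linear combination of the corresponding shares, with coefficients depending only on those points.

**The Tree:** Take a rooted tree with its root at height $g$ and its leaves at height 0. A node at height $h\ge1$ has $t_h$ children, numbered $1,\dots,t_h$. These numbers are distinct in $\mathbb F_q$. For $1\le h<g$ there are at most $t_{h+1}^{16/15}\le r_h$ nodes at height $h$, and there are at most $\Gamma$ nodes in all.

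A **labeling** $x$ gives each non-root node $v$ a vector $x_v\in\mathbb F_q^L$. The **record** of $v$ is the matrix whose rows are the labels of $v$ and of its non-root ancestors. A matrix $y$ *induces* the labeling in which each node holds the share of $y$ at that node's number. The labeling $x^*$ induced by $y^*$, and its records, are called **honest**.

Partition the $L$ columns into intervals of length $\beta_h$, and call them **$h$-blocks**.

**Certificates:** Let $u$ have height $s$, where $1\le s\le g-1$. A **certificate** at $u$ consists of

- a union $B$ of at most $\Gamma^3$ of the $(s-1)$-blocks, and
- for each child $w$ of $u$, a proposed value $M_w$ for the record of $w$ on the columns $B$.

It must satisfy the following condition. No $y\in\mathbb F_q^{E\times B}$ both satisfies all equations of $\Phi$ whose variables lie in the columns $B$ and induces the proposed value $M_w$ at $E$ or more children. Applying this condition to $y^*$ gives
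$$\text{in every certificate, fewer than }E\text{ of the values }M_w\text{ are honest.} \tag{2}$$
A certificate is **true** for a labeling if all its proposed values agree with that labeling.

**Keys:** Let $v$ have height $h$, where $1\le s\le h\le g-1$. An **$s$-key** at $v$ is a list of certificates, one for each node of height $s$ in the subtree of $v$.

An element of $\mathbb F_q$ takes at most $E$ bits. One block of a certificate, including its index, thus takes at most $(1+t_sg\beta_{s-1})E<\Gamma^2\beta_{s-1}$ bits. A certificate takes at most $\Gamma^5\beta_{s-1}$ bits. We can therefore encode the $s$-keys at $v$ as distinct strings of length $\Lambda_h$.

### 4.2 Summaries and Tables

**Summaries:** For each $1\le h\le g-1$, choose maps $\phi_{h,1},\dots,\phi_{h,h}$ as in Lemma 2.1, with $r=r_h$, $\Lambda=\Lambda_h$ and $\mathbb F=\mathbb F_{q^{e_h}}$. The hypotheses hold because $4h\le\Gamma$ and $r_h\le\Gamma$. With probability at least $0.9$, the conclusion holds for all $h$.

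Since $\beta_h=r_h^he_h$, we can fix an $\mathbb F_q$-linear identification of $\mathbb F_q^{\beta_h}$ with the polynomials in $\mathbb F_{q^{e_h}}[X_1,\dots,X_h]$ of individual degrees less than $r_h$. The record $a$ of a node at height $h$ then becomes a list of polynomials, one for each row and each $h$-block.

For an $s$-key $\kappa$, let $\pi_{s,\kappa}(a)$ be this list after the substitution $X_s=\phi_{h,s}(\kappa)$. It consists of at most $gL/r_h$ elements of $\mathbb F_q$.

**The Graph at a Leaf:** Fix a leaf $\ell$ and let $\ell_h$ be its ancestor at height $h$, with $\ell_0=\ell$. A record $a\in\mathbb F_q^{g\times L}$ of $\ell$ contains a record $a^{(h)}$ of $\ell_h$. Say that $a$ **fits** an $s$-key at $\ell_h$ if the key's certificate at $\ell_s$ proposes a value for $\ell_{s-1}$ that agrees with $a^{(s-1)}$.

The vertices of the graph $G_\ell$ are all possible records of $\ell$. Distinct records $a,b$ are adjacent when the following holds.

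> For all $1\le s\le h\le g-1$ with $a^{(h)}\ne b^{(h)}$, there is an $s$-key $\kappa$ at $\ell_h$ such that both $a$ and $b$ fit $\kappa$, and $\pi_{s,\kappa}(a^{(h)})=\pi_{s,\kappa}(b^{(h)})$.

Let $D_\ell(a,b)$ be the minimum of $g$ and the distance from $a$ to $b$ in $G_\ell$.

**The Tables:** Each non-root node has one feature, which encodes its label injectively as a multiple of $q^{-L}$ in $[0,1]$. Each leaf $\ell$ has a table with one row for every record $a$. That row contains the $g$ label features of $a$. For each record $b$, it also contains a feature private to this table, with value $D_\ell(a,b)$.

The leaves below a node are consecutive, so the left-to-right order of the leaves is a join tree. The points of $J$ correspond exactly to labelings. If two labelings $x,x'$ have leaf records $a_\ell,a'_\ell$, the triangle inequality gives
$$\|x-x'\|_\infty=\max_\ell D_\ell(a_\ell,a'_\ell). \tag{3}$$
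The label features do not affect (3), because the right side is at least 1 whenever $x\ne x'$.

**Size and Running Time:** We have $n=q^{gL}$, $m\le\Gamma$, $d\le\Gamma(n+1)\le k$ and $N\le q^{\Gamma L}\le k^\Gamma$. To test a candidate certificate, try each of the at most $2^{t_1}\le2^L$ sets of $E$ children and interpolate $y$. To test adjacency, try each of the $2^{\Lambda_h}\le2^L$ strings. The fields can be built by exhaustive search. Everything takes time $k^{O(1)}$ and does not use $y^*$. This proves Lemma 4.1A.

## 5 Analysis of the Hard Instance

We first show that $k$ unit balls cover $J$. We then show that every point near $x^*$ reveals $y^*$. The last part chooses the parameters.

### 5.1 Covering the Design Matrix

**Lemma 5.1.** *Let $x$ be a labeling and $u$ a node of height $s$, where $1\le s\le g-1$. Either some certificate at $u$ is true for $x$, or the record of $u$ is honest.*

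*Proof.* Extend $\Phi$ by linear equations saying that $y$ induces the record that $x$ gives to $u$. Each added equation involves only one column.

Introduce $Et_s$ unknowns $\lambda_{i,w}$, and substitute
$$y_i=\sum_{w\text{ child of }u}\lambda_{i,w}\,x_w\qquad(1\le i\le E).$$
Every equation becomes a polynomial of degree at most three in $\lambda$. These polynomials span a space of dimension at most $(Et_s+1)^3$. Choose equations whose polynomials form a basis of it. Let $B$ be the union of the $(s-1)$-blocks that contain their columns. This uses at most $3(Et_s+1)^3\le\Gamma^3$ blocks. For each child, propose its actual record on $B$.

If this is a certificate, we are done. Otherwise some $y'\in\mathbb F_q^{E\times B}$ satisfies the equations of $\Phi$ within $B$ and induces the proposed values at $E$ children. Their records contain the record of $u$, so $y'$ also satisfies the added equations within $B$.

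Let $\lambda$ consist of the interpolation coefficients for these $E$ children, with zeros for the others. The resulting matrix $y$ agrees with $y'$ on $B$. Hence all basis polynomials vanish at $\lambda$, and $y$ satisfies the entire extended system. It follows that $y=y^*$ and that the record of $u$ is honest. ∎

*Proof of Lemma 4.1B.* We give each labeling a short description. At every node of height $1,\dots,g-1$, write down a true certificate, or a mark if there is none. Call such a node *clean* if its subtree contains no mark. At a clean node of height $h$, the chosen certificates form an $s$-key $\kappa_s$ for each $s\le h$. Write down $\pi_{s,\kappa_s}$ of its record for each $s$.

The certificates and marks take at most $\Gamma^7\beta_{g-2}\le L$ bits. The rest takes at most
$$\sum_{h=1}^{g-1}r_h\cdot h\cdot\frac{gL}{r_h}\le\frac{g^3L}{2}$$
field elements. So there are at most $k$ descriptions.

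Suppose two labelings have the same description, and consider a leaf $\ell$ and a height $1\le h\le g-1$. If $\ell_h$ is not clean, Lemma 5.1 gives a node in its subtree whose record is honest in both labelings. That record contains the record of $\ell_h$, so the two records of $\ell_h$ are equal. If $\ell_h$ is clean, the common description supplies the keys required for adjacency.

The two records of $\ell$ are therefore equal or adjacent. By (3), the labelings are at distance at most 1. One labeling for each description gives a set of radius at most 1. ∎

### 5.2 Isolating the Honest Point

Assume that the conclusion of Lemma 2.1 holds at every height. Write $a^*_\ell$ for the honest record of a leaf $\ell$.

**Lemma 5.2.** *Let $v$ have height $h$, where $0\le h\le g-1$. Fix an $h$-block, and fix a value $M$ for the record of $v$ on that block which is not honest. Call a leaf $\ell$ below $v$ exposed if there is a record $a$ with $D_\ell(a^*_\ell,a)\le h$ such that $a^{(h)}$ equals $M$ on the block. Then at most a $1/t_{h+1}$ fraction of the leaves below $v$ are exposed.*

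*Proof.* We use induction on $h$. For $h=0$, no leaf is exposed.

Let $h\ge1$. Choose a row in which $M$ differs from the honest value, and let $\Delta\ne0$ be the difference, read as a polynomial. Take the sets $\mathrm{Bad}_s$ from Lemma 2.1. They do not depend on the leaf.

An exposed leaf has a walk $a^*_\ell=a_0,a_1,\dots,a_h=a$ in which consecutive records are equal or adjacent. Let $\Delta_s$ be the change in the chosen row and block at step $s$, so that $\Delta=\sum_s\Delta_s$.

If $\Delta_s\ne0$, adjacency gives an $s$-key $\kappa_s$ at $v$ such that $a_{s-1}$ fits $\kappa_s$ and $\Delta_s$ vanishes under $X_s=\phi_{h,s}(\kappa_s)$. If $\Delta_s=0$, let $\kappa_s$ be any string outside $\mathrm{Bad}_s$. As in (1), $\Delta$ vanishes at the resulting point. Lemma 2.1 now shows that, for some $s$, an $s$-key in $\mathrm{Bad}_s$ is fitted by a record within distance $s-1$ of $a^*_\ell$.

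We bound the fraction of leaves for which a fixed $s$-key can play this role. Consider one of its certificates. By (2), fewer than $E$ of the $t_s$ children have an honest proposed value. For each other child, the proposed value is dishonest on some $(s-1)$-block. By induction, that value can be reached in $s-1$ steps at no more than a $1/t_s$ fraction of the child's leaves. The key therefore accounts for a fraction at most $(E+1)/t_s\le t_s^{-1/2}$.

Put $t=t_{h+1}$ and $i=h-s+1$. Then $t_s=t^{16^i}$ and $|\mathrm{Bad}_s|\le t^{4i^2}$. The exposed fraction is at most
$$\sum_{i=1}^h t^{\,4i^2-16^i/2}\le\sum_{i\ge1}t^{-4i}\le\frac1t.\qquad∎$$

*Proof of Lemma 4.1C.* Suppose $\|x-x^*\|_\infty<g$ for some $x\in J$. By (3), every leaf record of $x$ is within distance $g-1$ of the honest one. If $x$ gave a child of the root a dishonest label, then for some $(g-1)$-block all leaves below that child would be exposed. This contradicts Lemma 5.2. Hence the $t_g\ge E$ children of the root hold shares of $y^*$.

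Let $C$ have radius less than $g/2$. For each $c\in C$, use a box query to look for a point of $J$ at distance less than $g/2$ from $c$. Interpolate its labels at $E$ children of the root, and test the result against $\Phi$. The center nearest to $x^*$ produces $y^*$. ∎

### 5.3 The Lower Bounds

*Proof of Theorem 1.1.* Given a formula on $\nu_0$ variables, apply isolation, construct the database, run the assumed algorithm, and try to decode a solution. Repeat this $O(\nu_0)$ times, and accept only after verifying a solution. By Lemma 4.1, this decides 3-SAT with bounded error whenever the ratio is less than $g/2$. The number of centers returned is irrelevant. Both parameter choices below meet the conditions of that lemma for large $\nu$.

For part A, take $g=\lfloor2\alpha\rfloor+1$, $\gamma=64^{-g}\ge\delta$ and $E=\lfloor\nu^\gamma\rfloor$. Then $\log k=O(\nu^{1-\gamma}\log\nu)$. The logarithm of the total running time is
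$$O\big((\log k)^{1+\delta}\big)\le\nu_0^{1-\gamma^2}(\log\nu_0)^{O(1)},$$
which contradicts Hypothesis A.

For part B, take
$$E=\left\lceil2^{2(\log\nu)^{1-\varepsilon}}\right\rceil,\qquad g=\left\lfloor\log_{64}\frac{\log\nu}{\log E}\right\rfloor=\frac\varepsilon6\log\log\nu-O(1).$$
Then $\log k=O(g^3\nu\log\nu/E)=o\big(\nu_0/2^{(\log\nu_0)^{1-\varepsilon}}\big)$. In particular $\log k\le\nu$, so $\frac{\varepsilon}{13}\log\log\log k<g/2$ for large $\nu$. The total time is $k^{O(1)}$, which contradicts Hypothesis B. ∎

The same instances limit two natural extensions of [1].

**Corollary 5.3.** *Under Hypothesis A, in the maximum norm, neither of the following has a relational constant-factor approximation.*

*A. Given a set of at most $k$ centers, find a point of $J$ farthest from it.*

*B. For a fixed $\eta>0$ and $z=\lceil(\log k)^{1+\eta}\rceil$, find $k$ centers minimizing $\big(\sum_{x\in J}\operatorname{dist}(x,C)^z\big)^{1/z}$.*

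*Proof.* For A, run farthest-first traversal with an $\alpha$-approximate farthest point. If the resulting $k$ centers have radius $R$, then they and a truly farthest point are pairwise at least $R/\alpha$ apart. Hence $R\le2\alpha\cdot\mathrm{OPT}$, contradicting Theorem 1.1A.

For B, given a ratio $\alpha$, choose a constant $g>4\alpha$ with $2\cdot4^{-g}\le\eta$, and put $E=\lfloor\nu^{64^{-g}}\rfloor$. Since $\log k\ge\sqrt\nu$, Lemma 4.1A gives $\log N\le z$. The optimum is then at most $N^{1/z}\le2$. An $\alpha$-approximation has radius at most $2\alpha<g/2$, and we conclude as in Theorem 1.1A. ∎

## 6 The Matching Algorithm

### 6.1 Cutting the Join Tree

By duplicating tables, assume that the join tree has maximum degree three. A **piece** is a connected set $W$ of tables with at most two tree edges leaving it. Its **private** features are those that occur in no table outside $W$.

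For $x\in J$, the **fragment** $J[x,W]$ is the set of assignments to the private features of $W$ that can replace those of $x$ without leaving $J$. It is determined by $W$ and the rows that $x$ uses at the outside neighbors of $W$, and we index it by these data. There are $O(m^2n^2)$ fragments. Each supports box queries, and $J$ itself is one of them. When working inside a fragment, we view its members as points of $J$ by filling in the remaining features from a fixed such $x$.

We use three facts.

**Exchange.** Let $W_1,\dots,W_j$ be disjoint pieces. We can simultaneously replace the private features of $x$ in each $W_i$ by any member of $J[x,W_i]$, and remain in $J$. Indeed, each table is affected by at most one replacement.

**Piercing.** Suppose a family of subtrees of a tree has at most $j$ pairwise disjoint members. Then at most $j$ nodes meet all its members, and they can be found in polynomial time. Root the tree, and repeatedly choose the top node of an unmet subtree whose top is deepest. The subtrees chosen are disjoint.

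**Closure.** Call $Y\subseteq U$ a **cut** of a piece $U$ if all components of $U\setminus Y$ are pieces. There are at most $2|Y|+1$ such components. Every $Y\subseteq U$ is contained in a cut $\overline Y$ with $|\overline Y|\le2|Y|$. To obtain it, add the degree-three nodes of the minimal subtree spanning $Y$ and the outside neighbors of $U$. A component with three leaving edges would contain one of these added nodes, which is impossible.

### 6.2 One Round

Fix a scale $\rho\ge0$. A set is **separated** if its points are pairwise more than $2\rho$ apart. Let $P(f)$ be the largest size of a separated subset of a fragment $f$. An **$R$-cover** of $f$ is a subset that comes within $R\rho$ of every point of $f$. A maximal separated subset is a 2-cover.

By exchange, for $y\in f$ and disjoint pieces $W_i$ inside the piece of $f$,
$$\prod_iP(J[y,W_i])\le P(f). \tag{4}$$

**Lemma 6.1.** *Let $2\le K\le k$ and $R\ge8$, and let $t\ge1$ be an integer. Suppose every fragment $f$ has a given nonempty subset $S'_f$ of size at most $k$, which is an $R$-cover whenever $P(f)\le K^{1/t}$. In time $K^{O(t)}\operatorname{poly}(n,m,d,k)$, we can compute nonempty subsets $S_f$ of size at most $K$ such that $S_f$ is an $(R+6)$-cover whenever $P(f)\le K$.*

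*Proof.* Fix a fragment $f$ on a piece $U$.

**Algorithm Description:**

1. Call a piece $W\subseteq U$ *wide* if $J[y,W]$ has diameter greater than $8\rho$ for some $y\in f$. Diameters can be found one feature at a time by box queries. Pierce all wide pieces, and let $Z$ be the closure of the piercing set.
2. For each fragment $f'=J[y,W]$ with $y\in f$ and $W\subseteq U$, extend every member of $S'_{f'}$ to a point of $f$. Do the same for every row of a table in $U$ that some point of $f$ uses. Let $D$ be a maximal separated subset of all these points.
3. Try every $Y\subseteq Z$ with $|Y|\le2t$. Its *parts* are the feature sets of the tables in $\overline Y$ and the private feature sets of the components of $U\setminus\overline Y$. For each way of assigning a member of $D$ to every part, make a box query for a point of $f$ within $2\rho$ of the assigned member on each part.
4. Let $S_f$ be a maximal separated subset of the points found.

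If $|Z|>2K^2$, $|D|>K$ or $|S_f|>K$, stop and return a single point instead. There are at most $12t+1$ parts, so step 3 makes $K^{O(t)}$ queries.

**The Algorithm Does Not Stop Early:** Assume $P(f)\le K$. The bounds on $D$ and $S_f$ are immediate.

For $Z$, fix a 2-cover of $f$ with at most $K$ points. A wide piece $W$ gives two points of $f$ that differ by more than $8\rho$ in a private feature of $W$, and agree outside its private features. Their covering points differ by more than $4\rho$ in that feature, and by at most $4\rho$ outside the private features of $W$. Disjoint wide pieces therefore give different pairs of covering points. So at most $K^2$ wide pieces are disjoint, and $|Z|\le2K^2$.

**The Output Is a Cover:** Fix $y\in f$. Call a piece $W\subseteq U$ *heavy* if $J[y,W]$ has diameter greater than $8\rho$ and $P(J[y,W])>K^{1/t}$. By (4), fewer than $t$ heavy pieces are disjoint, so fewer than $t$ nodes pierce them all.

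Replace each piercing node outside $Z$ by the at most two nodes of $Z$ adjacent to its component of $U\setminus Z$. A heavy piece is connected and meets $Z$, so it is still pierced. This gives a set $Y$ tried in step 3 for which no component $W$ of $U\setminus\overline Y$ is heavy.

For each such $W$, the set $S'_{J[y,W]}$ has a point within $R\rho$ of $y$ on the private features. This follows from the assumption of the lemma, or from the diameter being at most $8\rho$. Exchange these points into $y$ to obtain $y'\in f$.

By step 2, on each part $y'$ is within $2\rho$ of some member of $D$. The corresponding query therefore succeeds. The parts include all private features of $U$, so its answer is within $4\rho$ of $y'$. That answer is within $2\rho$ of $S_f$. In total, $y$ is within $(R+6)\rho$ of $S_f$. ∎

### 6.3 Combining the Rounds

*Proof of Theorem 1.2.* Put
$$K_i=k^{\tau^{1-2^i}},\qquad\theta_i=\tau^{2^i}.$$
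Then $K_0=k$, $K_i^{1/\theta_i}=K_{i+1}$ and $K_i^{\theta_i}=k^\tau$. The first index $I$ with $K_I<2$ satisfies
$$I\le1+\log(1+\log_\tau\log k).$$

If $P(f)\le K_I$, any single point of $f$ is an 8-cover. Start with one point per fragment, and apply Lemma 6.1 with $(K,t)=(K_i,\theta_i)$ for $i=I-1,\dots,0$. When $\rho=\mathrm{OPT}$ we have $P(J)\le k$, so the result has radius at most $(8+6I)\mathrm{OPT}$.

In the maximum norm, OPT is half the difference between two values of one feature. Run the procedure for all of these polynomially many candidates for $\rho$, and take the union of the outputs. This is an explicit subset of $J$. Farthest-first traversal selects at most $k$ of its points that cover it within $2\,\mathrm{OPT}$. The final ratio is at most $10+6I$. ∎

## References

[1] B. Moseley, K. Pruhs, A. Samadian, Y. Wang. Relational algorithms for k-means clustering. ICALP 2021. arXiv:2008.00358.

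[2] P. K. Agarwal, A. Esmailpour, X. Hu, S. Sintos, J. Yang. Computing a well-representative summary of conjunctive query results. Proc. ACM Manag. Data, 2024.

[3] A. Esmailpour, S. Sintos. Faster relational algorithms using geometric data structures. arXiv:2603.11402, 2026.

[4] J. Chen, Q. Yang, R. Huang, H. Ding. Coresets for relational data and the applications. NeurIPS 2022. arXiv:2210.04249.

[5] T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci., 1985.

[6] T. Feder, D. Greene. Optimal algorithms for approximate clustering. STOC 1988.

[7] T. C. Merkl, R. Pichler, S. Skritek. Diversity of answers to conjunctive queries. arXiv:2301.08848, 2023.

[8] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. J. Comput. Syst. Sci., 2001.

[9] A. Andoni, D. Croitoru, M. Pătraşcu. Hardness of nearest neighbor under L-infinity. FOCS 2008.

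[10] Karthik C. S., D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892, 2026.

[11] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, M. Yung. Perfectly-secure key distribution for dynamic conferences. CRYPTO 1992.

[12] B. M. P. Jansen, A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. ACM Trans. Comput. Theory, 2019.

[13] M. Agrawal, V. Vinay. Arithmetic circuits: a chasm at depth four. FOCS 2008.

[14] M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.

[15] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci., 1986.

[16] A. Schönhage. Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2. Acta Informatica, 1977.

## A Omitted Proof: The Euclidean Norm

We prove Theorem 1.3 using the notions of Section 6.1. Distances are now Euclidean.

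Let $\sigma(f)$ be the largest $r$ such that the fragment $f$ has $k+1$ points, with repetitions allowed, that are pairwise at least $r$ apart. Then $\sigma(J)\le2\,\mathrm{OPT}$. Given any list of points of $f$, farthest-first traversal selects at most $k$ that cover the list within $\sigma(f)$.

Let $y\in f$, and let $W_j$ be disjoint pieces inside the piece of $f$. Take an optimal list of $k+1$ points in each $J[y,W_j]$. For each $i$, exchange the $i$th points of all these lists into $y$. This shows that
$$\sum_j\sigma(J[y,W_j])^2\le\sigma(f)^2. \tag{5}$$

**Algorithm Description:** Fix a *default* point in each fragment, and let it form the fragment's round-0 set. In round $i+1$, process a fragment $f$ on a piece $U$ as follows. List all points of $f$ obtained by choosing

- a cut $Y_0$ of $U$ with $|Y_0|\le2$,
- rows for $Y_0$ that are used together by some point of $f$, and
- a member of the round-$i$ set of the resulting fragment on each component of $U\setminus Y_0$.

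The list has size $O(m^2n^2k^5)$. Reduce it to at most $k$ points by farthest-first traversal.

Call $y\in f$ **$j$-simple** if $U$ has a cut $Y$ with $|Y|\le j$ such that, on every component $W$ of $U\setminus Y$, the point $y$ equals the default point of $J[y,W]$.

**Lemma A.1.** *Every $(2^i-1)$-simple point of $f$ is within $i\,\sigma(f)$ of the round-$i$ set of $f$.*

*Proof.* The case $i=0$ is immediate. Let $y$ be $(2^{i+1}-1)$-simple, with cut $Y$. If $Y$ is empty, put $Y_0=\emptyset$.

Otherwise, each component of $U\setminus Y$ touches at most two nodes of $Y$, so suppressing these components leaves a tree on $Y$. Let $v$ be a centroid of that tree, and put $Y_0=\overline{\{v\}}$. Any node added by this closure lies in $Y$, since otherwise its component of $U\setminus Y$ would have three leaving edges. Thus $Y_0\subseteq Y$.

In both cases, $y$ is $(2^i-1)$-simple on each component of $U\setminus Y_0$. Replace it on each component by the nearest round-$i$ point. By induction and (5), this moves $y$ by at most $i\,\sigma(f)$. The result is on the list for round $i+1$, so it is within $\sigma(f)$ of the selected set. ∎

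*Proof of Theorem 1.3.* Put $b=\lceil\log(k+1)\rceil$ and fix $x\in J$. Call a piece $W$ *large* if the squared diameter of $J[x,W]$ exceeds $\sigma(J)^2/b$.

By the Gilbert–Varshamov bound, there are $k+1$ binary words of length $10b$ at pairwise Hamming distance at least $b$. Suppose $10b$ large pieces were disjoint. Each word could then select one end of a diameter in each piece. Exchange would give $k+1$ points pairwise more than $\sigma(J)$ apart, which is impossible.

By piercing and closure, a cut with at most $20b$ nodes meets all large pieces. It leaves at most $41b$ components, none of them large. Replacing $x$ by the default point on each component gives a $20b$-simple point within $\sqrt{41}\,\sigma(J)$ of $x$.

Run $i=\lceil\log(20b+1)\rceil$ rounds. By Lemma A.1, the final set for $J$ has radius at most $(7+i)\,\sigma(J)=O(\log\log k)\cdot\mathrm{OPT}$. ∎
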